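\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Proj}{\mathrm{Proj}}

\title{A Short Proof of Optimal Contraction for\\
Quasi-Bayesian Dual Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhou, Ren and Zhu showed that the dual quasi-posterior for instrumental
variable regression, with a Gaussian process prior, contracts at the minimax
rate. We give a short proof of their theorem under the same assumptions. The
negative log quasi-likelihood is the square of a seminorm. We compare this
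seminorm with its population counterpart one function at a time, and a single
weighted tail of the Mercer coefficients absorbs every approximation error.
The prior enters through two computations with independent normal variables,
so that Gaussian isoperimetry, small-ball asymptotics and interpolation
inequalities are not needed. The same argument gives the Sobolev norm rates,
and treats subgaussian residuals at the cost of a factor $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

Instrumental variable (IV) regression recovers a causal relation from
confounded data by solving a conditional moment restriction. The restriction
does not determine a likelihood. Quasi-Bayesian methods put an estimate of its
violation in the place of one, and combine it with a prior
\citep{ch03,kato13}. \citet{wang21} built such a method from a Gaussian
process (GP) prior and the dual, or minimax, form of the IV objective. Their
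main theorem says that the quasi-posterior contracts around the structural
function at the minimax $L_2$ rate, and at a corresponding rate in the weaker
norm defined by the conditional expectation operator.

Two features make this theorem difficult. The operator is estimated from the
same data as the structural function. Also, draws from the prior lie outside
its reproducing kernel Hilbert space (RKHS), while concentration inequalities
call for bounds on their sup norm. The original proof writes each draw as an
RKHS element plus a remainder, and refines this decomposition several times so
as to control the pieces in different norms. It passes through twelve
auxiliary results, which draw on Borell's inequality, small-ball asymptotics in
interpolation spaces, and two localized uniform laws.

In this work we prove the theorem from four short lemmas. Three observations
make this possible.
\begin{enumerate}
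\item The dual objective is a squared seminorm of the residual, whether or not
the first-stage model is a Hilbert space. The triangle inequality therefore
separates the noise from the parameter, and homogeneity reduces each
concentration bound to a single scale.
\item One weighted tail of the Mercer coefficients, together with the weak
norm, dominates every norm that the analysis requires. Under the prior, the
square of this tail is a weighted sum of independent $\chi^2$ variables.
\item The regularity assumption on the structural function bounds the same
tail. We can thus center the analysis at the truth, and carry no approximating
function through the proof.
\end{enumerate}
From empirical process theory we use only symmetrization, contraction and
Talagrand's inequality, the textbook tools that also underlie the uniform laws
cited in the original proof.

Section~\ref{sec:setup} defines the quasi-posterior, and
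Section~\ref{sec:theory} states the assumptions and the theorem.
Section~\ref{sec:related} compares the proof with earlier work, and
Section~\ref{sec:conclusion} concludes. The complete proof is in
Appendix~\ref{app:proof}.

\section{Notations and Setup}\label{sec:setup}

\subsection{Notations}

Let $P$ be the joint law of the treatment $x\in\mathcal X$, the outcome
$y\in\mathbb R$ and the instrument $z\in\mathcal Z$, and let $P_n$ be the
empirical law of $n\ge3$ observations. For a function $w$ of $(x,y,z)$ we write
$Pw$ and $P_nw$ for its integrals, and $\|w\|_q$ for its $L_q(P)$ norm,
$1\le q\le\infty$. The symbols $\PP$ and $\EE$ refer to the sample, and to
independent Rademacher signs $\sigma_i$ when these appear.

The constants $c,C>0$, and those implicit in $\lesssim,\gtrsim,\asymp$, may
change between occurrences. They depend only on the constants in the
assumptions and in the statement of the theorem.

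\subsection{Instrumental Variable Regression}

Write $Ew$ for the conditional expectation of $w$ given $z$. The structural
function $f_0\in L_2(P(dx))$ satisfies
\begin{equation}\label{eq:cmr}
y=f_0(x)+u,\qquad Eu=0 .
\end{equation}
The model for $f_0$ is the prior $\Pi=\mathcal{GP}(0,k_x)$, whose RKHS we
denote by $\cH$. The model for conditional expectations is a normed space
$\cI$ of functions on $\mathcal Z$, with unit ball $\cI_1$.

We adopt the usual measurability conventions. The GP is taken in a jointly
measurable version, and suprema over $\cI$ and its balls are assumed to reduce
to countable ones. The latter is automatic if $\cI$ is separable under the
uniform norm.

\subsection{The Dual Quasi-Posterior}

Given $\bar\nu>0$, define $D_n(w)\ge0$ by
\begin{equation}\label{eq:D}
D_n(w)^2:=\sup_{g\in\cI}\Big\{P_n(2wg-g^2)-\bar\nu\|g\|_\cI^2\Big\}
=\sup_{g\in\cI\setminus\{0\}}\frac{(P_n wg)^2}{P_ng^2+\bar\nu\|g\|_\cI^2}.
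\end{equation}
The second equality follows by maximizing over the scalar multiples of each
$g$. It shows that $D_n$ is a \emph{seminorm}, and that multiplying $\bar\nu$
by a constant changes $D_n$ by at most a constant factor. For $\lambda>0$, the
quasi-posterior of \citet{wang21} is
\begin{equation}\label{eq:post}
\Pi_n(df):=\frac1{Z_n}\exp\Big(-\frac n{2\lambda}D_n(f-y)^2\Big)\,\Pi(df),
\end{equation}
where $Z_n$ is the normalizing constant and $f-y$ stands for $f(x)-y$.

\section{Asymptotic Analysis}\label{sec:theory}

\subsection{Assumptions in the Analysis}

The assumptions are those of \citet[Section 4.1]{wang21}, in the same order.
The first covers both of the noise conditions in their theorem.

\begin{assumption}\label{a:data}
The observations are i.i.d.\ from $P$, and \eqref{eq:cmr} holds. For a constant
$B$, the residual is either \emph{bounded}, $|u|\le B$, or \emph{subgaussian},
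$P(|u|>t)\le2e^{-t^2/B^2}$ for all $t>0$.
\end{assumption}

The second provides coordinates for the problem.

\begin{assumption}\label{a:kernel}
The spaces $\mathcal X,\mathcal Z$ are Polish, the support of $P(dx)$ is
$\mathcal X$, and $k_x$ is a bounded, continuous, measurable kernel whose RKHS
is dense in $L_2(P(dx))$.
\end{assumption}

We use it only through the Mercer and Karhunen--Lo\`eve expansions
\citep{ss12,steinwart19}. The integral operator of $k_x$ has eigenvalues
$\lambda_j>0$, and its eigenfunctions $\varphi_j$ form an orthonormal basis of
$L_2(P(dx))$. Writing $h_j:=\langle h,\varphi_j\rangle_2$, we have
$\|h\|_\cH^2=\sum_jh_j^2/\lambda_j$ on $\cH$. Under $\Pi$, the coefficients
$f_j$ are independent $\mathcal N(0,\lambda_j)$ variables. Set
\[
\Proj_kh:=\sum_{j\le k}h_j\varphi_j,\qquad \|h\|_{(s)}^2:=\sum_{j\ge1}j^sh_j^2 .
\]
Under the next assumption, $\|\cdot\|_{(s)}$ is equivalent to the norm of the
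power space $[\cH]^{s/(b+1)}$, in terms of which the original conditions are
phrased.

\begin{assumption}\label{a:eig}
There are $b>1$ and $b_{emb}<b$ such that $\lambda_j\asymp j^{-(b+1)}$ and
$\|h\|_\infty\lesssim\|h\|_{(b_{emb})}$ for all $h\in L_2(P(dx))$.
\end{assumption}

The truth should be about as regular as a draw from the prior.

\begin{assumption}\label{a:truth}
Either \emph{(a)} $\|f_0\|_{(b)}\lesssim1$, or \emph{(b)} for every
$m\in\mathbb N$ some $f_m^\dagger\in\cH$ satisfies
\[
\|f_m^\dagger\|_\cH^2\lesssim m^{\frac1{b+1}},\qquad
\|f_0-f_m^\dagger\|_2^2\lesssim m^{-\frac b{b+1}},\qquad
\|f_0-f_m^\dagger\|_\infty\lesssim1 .
\]
\end{assumption}

The next two assumptions fix the degree of ill-posedness, and relate $E$ to the
Mercer basis.

\begin{assumption}\label{a:sv}
For some $p\ge0$, the $j$-th singular value of $E:L_2(P(dx))\to L_2(P(dz))$ is
of order $j^{-p}$.
\end{assumption}

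\begin{assumption}\label{a:link}
For all $h\in L_2(P(dx))$ and $k\in\mathbb N$,
\begin{equation}\label{eq:link}
k^{-2p}\|\Proj_kh\|_2^2\;\lesssim\;\|Eh\|_2^2\;\lesssim\;\sum_{j\ge1}j^{-2p}h_j^2 .
\end{equation}
\end{assumption}

Finally, $\cI$ should have limited complexity and still contain the relevant
conditional expectations. Put $\alpha:=b+2p+1$ and
\[
\cR_n(\delta):=\EE\sup_{g\in\cI_1,\ \|g\|_2\le\delta}
\Big|\frac1n\sum_{i=1}^n\sigma_ig(z_i)\Big| .
\]

\begin{assumption}\label{a:I}
\emph{(i)} Every $g\in\cI_1$ satisfies $|g|\le\kappa$, for a constant $\kappa$.
The critical radius $\delta_n$, that is, the least positive solution of
$\cR_n(\delta)\le\delta^2/\kappa$, satisfies
$\delta_n^2\lesssim n^{-(b+2p)/\alpha}$.
\emph{(ii)} If $\|h\|_{(b)}<\infty$, then $Eh\in\cI$ and
$\|Eh\|_\cI\lesssim\|h\|_{(b)}$.
\end{assumption}

Our proof uses neither Assumption~\ref{a:sv} nor the sup norm bound in
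Assumption~\ref{a:truth}(b).

\subsection{Contraction Rates}

Let $\gamma_n:=1$ for bounded residuals, and $\gamma_n:=\sqrt{\log n}$ for
subgaussian residuals.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:data}--\ref{a:I} hold. Fix any $\lambda,C_\nu>0$, and
set $\bar\nu=C_\nu\delta_n^2$ and $\epsilon_n^2=n^{-b/(b+2p+1)}$. There is a
constant $M$ such that, as $n\to\infty$,
\begin{align}
\EE\,\Pi_n\big(\|f-f_0\|_2\ge M\gamma_n\epsilon_n\big)&\to0,\label{eq:strong}\\
\EE\,\Pi_n\big(\|E(f-f_0)\|_2\ge M\gamma_n\delta_n\big)&\to0.\label{eq:weak}
\end{align}
More generally, for each $s\in[0,b)$ there is a constant $M$ such that
\begin{equation}\label{eq:sob}
\EE\,\Pi_n\Big(\|f-f_0\|_{(s)}\ge M\gamma_n\,n^{-\frac{b-s}{2(b+2p+1)}}\Big)\to0 .
\end{equation}
For bounded residuals, all three expectations are
$O(\exp(-cn^{1/(b+2p+1)}))$.
\end{theorem}

Statements \eqref{eq:strong} and \eqref{eq:weak} contain the main theorem of
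\citet[Section 4.2.1]{wang21}, which takes $\lambda=1$ and a large $C_\nu$, and
has $\log n$ in place of $\sqrt{\log n}$. Statement \eqref{eq:sob} contains
their Sobolev norm corollary, which requires case (a) of
Assumption~\ref{a:truth}.

The proof, given in Appendix~\ref{app:proof}, cuts the Mercer expansion at
$J\asymp n^{1/\alpha}$ and measures the coefficients beyond $J$ by a seminorm
$T$. With $r\asymp\delta_n$, its core is the comparison
\[
\|Eh\|_2/r+T(h)\;\asymp\;D_n(h)/r+T(h),
\]
which holds with high probability for each \emph{fixed} $h$. We apply it to
$h=f-f_0$. The left side dominates the losses in the theorem. On the right
side, the quasi-likelihood penalizes the first term and the prior penalizes the
second. The comparison need not be uniform in $h$, because Fubini's theorem
bounds the prior mass of the set where it fails.

\section{Related Work}\label{sec:related}

\subsection{The Original Proof}

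The closest work is \citet{wang21}, and we keep three of its ideas. The first
is to bound the numerator and denominator of the posterior separately, in the
manner of \citet{ggv00}. The second is the use of Fubini's theorem to pass from
fixed functions to sets of prior mass. The third is to bound the dual objective
from below by testing against the conditional expectation of a truncated error,
an idea they adapt from \citet{dikkala20}. They also write the objective as a
squared norm when $\cI$ is an RKHS, but their contraction proof does not use
this structure.

The remaining steps differ. Their interpolation inequalities and successive
decompositions are replaced by Lemma~\ref{lem:norm}. Their sieves and
small-ellipsoid bounds, obtained from Borell's inequality, the asymptotics of
\citet{steinwart19} and a coupling with a second GP, are replaced by
Lemma~\ref{lem:prior}. In place of two uniform laws from
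\citet[Chapter 14]{wainwright19}, Lemma~\ref{lem:upper} bounds one empirical
process directly. Lemma~\ref{lem:lower} involves no noise, and does not have to
track how sup norms grow with the distance from $f_0$.

We also have no need to deduce one rate from the other. For that purpose, the
first lemma of \citet[Appendix A.4]{wang21} asserts that, on the sieve, a weak
error above a large multiple of $\delta_n$ forces an $L_2$ error of order at
least $\epsilon_n$. This implication fails when $p>0$: take $f_0=0$ and
$f=K\delta_n\varphi_1$ with $K$ a large constant. Theorem~\ref{thm:main}
confirms that their conclusion is nonetheless correct.

\subsection{Quasi-Bayesian and Kernelized IV}

\citet{kato13} obtained optimal contraction for priors on growing
finite-dimensional spaces. \citet{wang22} extended the dual quasi-posterior to
a learned first-stage kernel, under additional assumptions.
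\citet{kankanala25} treats GP priors in nonlinear moment restriction models,
mainly with a series first stage. \citet{meunier24} and \citet{baquet26} study
the rates of two-stage kernel point estimators under link conditions. These
results concern other procedures or other hypotheses, and we know of no earlier
alternative proof of the theorem considered here.

\subsection{Other Related Work}

Inverting an operator on a set of functions with small tail coefficients is the
method of \citet[Section 3.1]{ks18}; see also \citet{ray13}. We weight the tail
so that it controls the sup norm as well. Coordinatewise prior mass
computations are classical for Gaussian series priors
\citep[e.g.,][]{sw01,bg03}. Localization by convexity is a standard device in
M-estimation \citep{vdg02}, and the process in Lemma~\ref{lem:upper} is of the
offset type studied by \citet{liang15}. Lemma~\ref{lem:lower} resembles a
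restricted eigenvalue condition \citep{brt09}. Lemma~\ref{lem:radius} uses a
standard moment comparison; for related lower bounds on kernel classes, see
\citet{mendelson03}.

\section{Conclusion}\label{sec:conclusion}

The contraction rates of the dual quasi-posterior follow from a comparison
between two seminorms and two elementary estimates for the prior. One argument
covers the $L_2$, weak and Sobolev norms, both noise conditions, and
first-stage models that need not be Hilbert spaces.

\appendix

\section{Proof of the Asymptotic Results}\label{app:proof}

\subsection{Additional Notations and Conventions}

Fix $s\in[0,b)$, with $s=0$ for \eqref{eq:strong} and \eqref{eq:weak}. Let
$a:=\max\{b_{emb},s\}<b$, and put
\[
J:=\lceil n^{1/\alpha}\rceil,\qquad r:=J^{-b/2-p},\qquad \eta:=J^{(a-b)/2}.
\]
Then $nr^2\asymp J$ and $\epsilon_n\asymp J^{-b/2}$, while $\eta\le1$ tends to
zero at a polynomial rate in $n$. For $h\in L_2(P(dx))$, define
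\begin{equation}\label{eq:N}
T(h)^2:=J^{b-a}\sum_{j>J}j^ah_j^2,\qquad N(h):=\frac{\|Eh\|_2}{r}+T(h).
\end{equation}

Throughout we use $\delta_n\asymp r$, and hence $\bar\nu\asymp r^2$. The upper
bound is Assumption~\ref{a:I}(i). The original proof takes the lower bound as
given. For completeness, Appendix~\ref{app:radius} derives it from the
assumptions, using only Lemma~\ref{lem:norm}.

\subsection{Background and Auxiliary Results}

\subsubsection{Two Standard Inequalities}

Let $\mathcal F$ be a countable class of functions with $\|\phi\|_\infty\le U$
and $P\phi^2\le v$ for all $\phi\in\mathcal F$, and let
$\Delta:=\sup_{\phi\in\mathcal F}(P_n-P)\phi$. Talagrand's inequality, in the
form due to \citet{bousquet02}, states that for each $t>0$, with probability at
least $1-e^{-t}$,
\begin{equation}\label{eq:tal}
\Delta\le\EE\Delta+\sqrt{\frac{2t(v+4U\EE\Delta)}n}+\frac{2Ut}{3n}
\le2\,\EE\Delta+\sqrt{\frac{2vt}n}+\frac{3Ut}n .
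\end{equation}
For a single function $\EE\Delta=0$, and this is Bernstein's inequality.

Suppose next that $\mathcal F=\{\Psi(g(z);x,y,z):g\in G\}$, where the functions
in $G$ take values in $[-\kappa,\kappa]$, and each $\Psi(\cdot\,;x,y,z)$ is
$K$-Lipschitz on this interval and vanishes at zero. Symmetrization and
contraction \citep[Lemma 6.3 and Theorem 4.12]{lt91} give
\begin{equation}\label{eq:contr}
\EE\Delta\le4K\,\EE\sup_{g\in G}\Big|\frac1n\sum_{i=1}^n\sigma_ig(z_i)\Big| .
\end{equation}

\subsubsection{Norm Inequalities}

\begin{lemma}\label{lem:norm}
For every $h\in L_2(P(dx))$ with $T(h)<\infty$:
\begin{enumerate}
\item[(i)] $\|h\|_{(t)}\lesssim J^{(t-b)/2}N(h)$ for $0\le t\le a$;
\item[(ii)] $\|h\|_\infty+\|\Proj_Jh\|_\infty\lesssim\eta N(h)$;
\item[(iii)] $\|E\Proj_Jh\|_\cI\lesssim\|Eh\|_2/r$;
\item[(iv)] $\|Eh-E\Proj_Jh\|_2\lesssim rT(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
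For $t\ge0$, the lower bound in \eqref{eq:link} gives
\begin{equation}\label{eq:head}
\|\Proj_Jh\|_{(t)}\le J^{t/2}\|\Proj_Jh\|_2\lesssim J^{t/2+p}\|Eh\|_2
=J^{(t-b)/2}\|Eh\|_2/r .
\end{equation}
For every real $t\le a$, we also have
\begin{equation}\label{eq:tail}
\sum_{j>J}j^th_j^2\le J^{t-a}\sum_{j>J}j^ah_j^2=J^{t-b}T(h)^2 .
\end{equation}
Together these prove (i). By Assumption~\ref{a:eig}, both sup norms in (ii) are
$\lesssim\|h\|_{(a)}$, so (ii) follows from (i). Claim (iii) follows from
Assumption~\ref{a:I}(ii) and \eqref{eq:head} with $t=b$. Claim (iv) follows
from the upper bound in \eqref{eq:link} and \eqref{eq:tail} with $t=-2p$.
\end{proof}

\subsubsection{Estimates for the GP Prior}

\begin{lemma}\label{lem:prior}
There are constants $c,C>0$ and $t_0\ge1$ such that
\begin{enumerate}
\item[(i)] $\Pi\big(T(f-f_0)>t\big)\le e^{-cJt^2}$ for all $t\ge t_0$;
\item[(ii)] $\Pi\big(N(f-f_0)\le C\big)\ge e^{-CJ}$.
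\end{enumerate}
\end{lemma}

\begin{proof}
First, $\sum_{j\ge k}f_{0,j}^2\lesssim k^{-b}$ for all $k\ge1$. This is
immediate in case (a) of Assumption~\ref{a:truth}. In case (b), take
$m=\lceil k^{b+1}\rceil$ and bound the sum by
$2\|f_0-f_m^\dagger\|_2^2+Ck^{-(b+1)}\|f_m^\dagger\|_\cH^2$. Summing over
dyadic blocks, and using $a<b$, we obtain
\begin{equation}\label{eq:truth}
T(f_0)^2\lesssim J^{b-a}\sum_{l\ge0}(2^lJ)^{a-b}\lesssim1,\qquad
\sum_{j\le J}\frac{f_{0,j}^2}{\lambda_j}\lesssim
\sum_{l\ge0:\,2^l\le J}2^{l(b+1)}2^{-lb}\lesssim J .
\end{equation}

(i) Under $\Pi$ we have $JT(f)^2=\sum_{j>J}\theta_j\xi_j^2$, where the $\xi_j$
are independent standard normal variables and $\theta_j\asymp(J/j)^{b+1-a}$.
Thus $\max_j\theta_j\lesssim1$ and $\sum_j\theta_j\lesssim J$. If $c$ is so
small that $c\theta_j\le1/4$ for all $j>J$, then
\[
\int e^{cJT(f)^2}\,\Pi(df)=\prod_{j>J}(1-2c\theta_j)^{-1/2}
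\le\exp\Big(2c\sum_{j>J}\theta_j\Big)\le e^{CJ}.
\]
The claim follows from Markov's inequality and $T(f-f_0)\le T(f)+C$.

(ii) Let $\omega_j:=j^pJ^{-\alpha/2}$, and consider the box
$Q:=\{f:|f_j-f_{0,j}|\le\omega_j\text{ for all }j\le J\}$. For these $j$ we
have $\omega_j^2/\lambda_j\asymp(j/J)^\alpha\le1$. Bounding each normal density
from below on its interval gives
\[
\Pi(Q)\ge\prod_{j\le J}\frac{2\omega_j}{\sqrt{2\pi\lambda_j}}
\exp\Big(-\frac{f_{0,j}^2+\omega_j^2}{\lambda_j}\Big)
\ge e^{-CJ}\Big(\frac{J!}{J^J}\Big)^{\alpha/2}\ge e^{-(C+\alpha/2)J},
\]
by \eqref{eq:truth} and $J!\ge(J/e)^J$. The event $\{T(f-f_0)\le C\}$ is
independent of $Q$, and by (i) it has probability at least $1/2$ for large $C$.
On the intersection of the two events, \eqref{eq:link} and \eqref{eq:tail}
yield
\[
\|E(f-f_0)\|_2^2\lesssim\sum_{j\le J}j^{-2p}\omega_j^2+r^2
=J^{1-\alpha}+r^2=2r^2 .
\]
Hence $N(f-f_0)\lesssim1$ there.
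\end{proof}

\subsection{Quasi-Likelihood Bounds}

We now bound $D_n$ from above and from below, in each case at a nonrandom
function. The upper bound will be applied both to the noise and to $f-f_0$.

\begin{lemma}\label{lem:upper}
For each bounded function $w$ of $(x,y,z)$, with probability at least
$1-e^{-cJ}$,
\[
D_n(w)\le C\big(\|Ew\|_2+r\|w\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Let $\rho$ be a constant multiple of $r$ with
$\rho\ge64(1+1/\kappa)\delta_n$. By the remark after \eqref{eq:D}, we may take
$\bar\nu=\rho^2$. By homogeneity, it suffices to show that $D_n(w)\le\rho$ with
the stated probability when $\|w\|_\infty\le1$ and $\|Ew\|_2\le\rho/4$. Set
\[
G:=\{g\in\cI_1:\|g\|_2\le\rho\},\qquad
\Delta:=\sup_{g\in G}\,(P_n-P)(2wg-g^2).
\]
Multiplying the functions in $G$ by $\delta_n/\rho\le1$ shows that
$\cR_n(\rho)\le(\rho/\delta_n)\cR_n(\delta_n)\le\rho\delta_n/\kappa$. Hence
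\eqref{eq:contr}, with $K=2(1+\kappa)$, gives $\EE\Delta\le\rho^2/8$. Since
$|2wg-g^2|\le(2+\kappa)|g|$ on $G$, we can apply \eqref{eq:tal} with
$U\lesssim1$, $v\lesssim\rho^2$ and $t=cn\rho^2\asymp J$. For small $c$, it
shows that $\Delta\le\rho^2/2$ with probability at least $1-e^{-t}$.

On this event, the objective $\Phi(g):=P_n(2wg-g^2)-\rho^2\|g\|_\cI^2$
satisfies, for all $g\in G$,
\[
\Phi(g)\le2\|Ew\|_2\|g\|_2+\Delta-\|g\|_2^2-\rho^2\|g\|_\cI^2
\le\rho^2-\|g\|_2^2-\rho^2\|g\|_\cI^2 .
\]
So $\Phi\le\rho^2$ on $G$, and $\Phi(g)\le0$ whenever $g\in G$ has
$\|g\|_2=\rho$ or $\|g\|_\cI=1$. Every element of $\cI\setminus G$ equals
$\tau g$ for such a $g$ and some $\tau>1$, and then
$\Phi(\tau g)\le\tau\Phi(g)\le0$. Therefore
$D_n(w)^2=\sup_\cI\Phi\le\rho^2$.
\end{proof}

\begin{lemma}\label{lem:lower}
For each $h\in L_2(P(dx))$ with $T(h)<\infty$, with probability at least
$1-e^{-cJ/\eta^2}$,
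\begin{equation}\label{eq:lower}
N(h)\le C\big(D_n(h)/r+T(h)\big).
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity we may assume $N(h)=1$. Let $g:=E\Proj_Jh\in\cI$. By
Lemma~\ref{lem:norm}(iv), there is a constant $c_0\in(0,1/4]$ such that
$T(h)\le c_0$ implies $\|Eh-g\|_2\le r/4$. If $T(h)>c_0$, then \eqref{eq:lower}
holds with $C=1/c_0$. Otherwise $3r/4\le\|Eh\|_2\le r$, and the function
$\phi:=(2h-g)g$ has mean
\[
P\phi=\|Eh\|_2^2-\|Eh-g\|_2^2\ge r^2/2 .
\]
Conditional expectation does not increase the $L_\infty$ norm, so
Lemma~\ref{lem:norm}(ii) gives $\|h\|_\infty+\|g\|_\infty\lesssim\eta$. As
$\|g\|_2\le5r/4$, we get $\|\phi\|_\infty\lesssim\eta^2$ and
$P\phi^2\lesssim\eta^2r^2$. Apply \eqref{eq:tal} to the single function
$-\phi$, with $t=cnr^2/\eta^2\asymp J/\eta^2$ and $c$ small. With probability
at least $1-e^{-t}$, we obtain $P_n\phi\ge r^2/4$.

On this event, insert $\tau g$ in \eqref{eq:D}, where $0<\tau\le1$. Since
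$\|g\|_\cI\lesssim1$ by Lemma~\ref{lem:norm}(iii),
\[
D_n(h)^2\ge\tau P_n\phi-\tau^2\bar\nu\|g\|_\cI^2\ge(\tau/4-C\tau^2)\,r^2 .
\]
A small constant $\tau$ gives $D_n(h)\gtrsim r$, which proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $h:=f-f_0$, so that $f-y=h-u$. As $D_n$ is a seminorm,
\begin{equation}\label{eq:triangle}
|D_n(f-y)-D_n(h)|\le D_n(u).
\end{equation}

\medskip\noindent\underline{(Step 1)} \emph{The noise.}
Let $\Omega_1:=\{D_n(u)\le C\gamma_nr\}$. For bounded residuals,
Lemma~\ref{lem:upper} and $Eu=0$ give $\PP(\Omega_1^c)\le e^{-cJ}$.

For subgaussian residuals, let $u':=u\mathbf 1\{|u|\le2B\gamma_n\}$. Then
$P(u\ne u')\le2n^{-4}$, so $D_n(u)=D_n(u')$ with probability at least
$1-2n^{-3}$. Moreover,
\[
\|Eu'\|_2=\|E(u-u')\|_2\le\|u\|_4\,P(u\ne u')^{1/4}\lesssim n^{-1}\lesssim r .
\]
Lemma~\ref{lem:upper}, applied to $u'$, gives
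$\PP(\Omega_1^c)\le e^{-cJ}+2n^{-3}$.

\medskip\noindent\underline{(Step 2)} \emph{The denominator.}
Let $S:=\{f:N(h)\le C\}$ be the set in Lemma~\ref{lem:prior}(ii). For $f\in S$
we have $\|Eh\|_2\lesssim r$ and, by Lemma~\ref{lem:norm}(ii),
$\|h\|_\infty\lesssim1$. By Lemma~\ref{lem:upper} and Fubini's theorem, for a
suitable constant $C'$,
\[
\EE\,\Pi\big(f\in S:D_n(h)>C'r\big)\le e^{-cJ}\,\Pi(S).
\]
By Markov's inequality, there is an event $\Omega_2$ with
$\PP(\Omega_2^c)\le2e^{-cJ}$ on which $\Pi(D_n(h)\le C'r)\ge\Pi(S)/2$. On
$\Omega:=\Omega_1\cap\Omega_2$, \eqref{eq:triangle} then yields
\begin{equation}\label{eq:den}
Z_n\ge\tfrac12\,\Pi(S)\,e^{-C\gamma_n^2nr^2}\ge e^{-C_1\gamma_n^2J}
\end{equation}
for a constant $C_1$.

\medskip\noindent\underline{(Step 3)} \emph{The numerator.}
Let $F_n$ be the random set of those $f$ for which $T(h)=\infty$ or
\eqref{eq:lower} fails. By Lemma~\ref{lem:prior}(i), $T(h)$ is finite
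$\Pi$-almost surely. Lemma~\ref{lem:lower} and Fubini's theorem therefore give
$\EE\,\Pi(F_n)\le e^{-cJ/\eta^2}$. On $\Omega$, by \eqref{eq:triangle}, every
$f\notin F_n$ satisfies
\[
N(h)\le C_2\big(D_n(f-y)/r+T(h)+\gamma_n\big)
\]
for a constant $C_2$. Let $K\ge t_0$. On $\Omega$, any $f$ with
$N(h)>3C_2K\gamma_n$ must thus satisfy
\[
f\in F_n,\qquad\text{or}\qquad T(h)>K\gamma_n,
\qquad\text{or}\qquad D_n(f-y)>K\gamma_nr .
\]
The exponential factor in \eqref{eq:post} is at most $1$ on the first two sets,
and at most $e^{-cK^2\gamma_n^2J}$ on the third. By Lemma~\ref{lem:prior}(i)
and \eqref{eq:den},
\begin{equation}\label{eq:final}
\EE\,\Pi_n\big(N(h)>3C_2K\gamma_n\big)\le\PP(\Omega^c)
+e^{C_1\gamma_n^2J}\Big(e^{-cJ/\eta^2}+2e^{-cK^2\gamma_n^2J}\Big),
\end{equation}
where $c$ and $C_1$ do not depend on $K$. Choose $K$ with $cK^2\ge C_1+1$.
Since $\gamma_n\eta\to0$, the right side of \eqref{eq:final} is at most
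$\PP(\Omega^c)+3e^{-J}$ for large $n$. This tends to zero, and is $O(e^{-cJ})$
for bounded residuals.

Finally, by \eqref{eq:N} and Lemma~\ref{lem:norm}(i), the bound
$N(h)\le3C_2K\gamma_n$ implies
\[
\|Eh\|_2\lesssim\gamma_nr\asymp\gamma_n\delta_n,\qquad
\|h\|_{(s)}\lesssim\gamma_nJ^{(s-b)/2}\asymp\gamma_nn^{-(b-s)/(2\alpha)} .
\]
This proves \eqref{eq:weak} and \eqref{eq:sob}, and \eqref{eq:strong} is the
case $s=0$. \qed

\subsection{Additional Discussion on the Critical Radius}\label{app:radius}

Assumption~\ref{a:I} bounds $\delta_n$ only from above. The matching lower
bound holds because $\cI_1$ contains a $J$-dimensional $L_2$ ball with radius of
order $r$.

\begin{lemma}\label{lem:radius}
We have $\delta_n\gtrsim r$.
\end{lemma}

\begin{proof}
By \eqref{eq:link}, the space
$V:=\mathrm{span}\{E\varphi_1,\dots,E\varphi_J\}$ has dimension $J$ in
$L_2(P(dz))$. By Lemma~\ref{lem:norm}(iii), $\|g\|_\cI\le C_0\|g\|_2/r$ on $V$,
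for a constant $C_0$. If $\delta_n>r/C_0$, we are done. Otherwise, $\cI_1$
contains $\{g\in V:\|g\|_2\le\delta_n\}$.

Let $\psi=(\psi_1,\dots,\psi_J)$ be an $L_2$-orthonormal basis of $V$, and let
$W:=|\sum_{i}\sigma_i\psi(z_i)|$, where $|\cdot|$ is the Euclidean norm. Then
$\cR_n(\delta_n)\ge\delta_n\EE W/n$. We have $P|\psi|^2=J$, and
$|\psi(z)|=\sup\{g(z):g\in V,\ \|g\|_2\le1\}\le\kappa C_0/r$. Expanding the
moments and using $r^{-2}\asymp n/J$, we find
\[
\EE W^2=nJ,\qquad
\EE W^4\le3(nJ)^2+nP|\psi|^4\le3(nJ)^2+nJ(\kappa C_0/r)^2\lesssim(nJ)^2 .
\]
H\"older's inequality gives
$\EE W\ge(\EE W^2)^{3/2}(\EE W^4)^{-1/2}\gtrsim\sqrt{nJ}$. Hence
$\delta_n^2/\kappa\ge\cR_n(\delta_n)\gtrsim\delta_n\sqrt{J/n}\asymp\delta_nr$.
\end{proof}

\end{document}
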